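\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\torder}{\tilde{\mathcal{O}}}
\newcommand{\Solve}{\textup{\textsc{Solve}}}
\newcommand{\Certify}{\textup{\textsc{Certify}}}
\newcommand{\Curve}{\textup{\textsc{Curve}}}
\newcommand{\Fix}{\textup{\textsc{Fix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Interpolation Recovers Deterministic Rates\\ up to Third Order, and No Further}
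\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the strong growth condition, a standard model of interpolation, stochastic gradient descent finds stationary points of nonconvex functions as fast as gradient descent. We determine how far this extends to higher-order methods. With exact derivatives up to order $p$, an $\ep$-stationary point costs $\Theta(\ep^{-(p+1)/p})$ oracle calls. We show that under strong growth the dimension-free complexity has the same exponent for $p\le3$, and equals $\ep^{-4/3+o(1)}$ for every $p\ge3$. The upper bound uses only stochastic gradients and Hessians of smooth sample functions. It needs no interpolation or variance assumption on the Hessians, and it yields local minimizers at the price of a factor logarithmic in the dimension. The lower bound $\Omega(\ep^{-4/3})$ holds even if each oracle call reveals an entire sample function. It loses only a logarithmic factor when the relative noise is an arbitrary power of $\ep$. Hence the deterministic rate is unattainable at every order $p\ge4$.
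\end{abstract}

\section{Introduction}
A model with many more parameters than training samples can often fit all the samples at once. The noise in its stochastic gradients then dies out as training converges. This is commonly expressed by the strong growth condition (SGC)~\cite{SLR,VBS}, which bounds the second moment of the stochastic gradient by a multiple of the squared true gradient. Consider the nonconvex problem
\begin{align}\label{eq:problem}
\min_{x\in\R^d}\left\{f(x):=\E_\xi[F(x,\xi)]\right\}.
\end{align}
Under SGC, Vaswani, Bach and Schmidt~\cite{VBS} proved that stochastic gradient descent finds an $\ep$-stationary point with $\order(\ep^{-2})$ oracle calls, which is the deterministic rate. Roy, Balasubramanian, Ghadimi and Mohapatra~\cite{RBGM} proved that its perturbed version also escapes saddle points at the deterministic rate. For the stochastic cubic-regularized Newton method they obtained $\torder(\ep^{-5/2})$, against $\order(\ep^{-3/2})$ with exact derivatives~\cite{NP}. They suggested that closing this gap requires a further interpolation assumption on the Hessians.

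The question behind these results is whether interpolation makes~\eqref{eq:problem} as easy as its deterministic counterpart. The deterministic rates form a hierarchy. If the $p$-th derivative is Lipschitz, the optimal complexity is $\Theta(\ep^{-(p+1)/p})$~\cite{BGMST,CDHS1}, so the exponent tends to $1$ as $p$ grows. We show that under SGC the hierarchy is reproduced up to $p=3$ and then stops.

For the upper bound we introduce a stochastic Newton method built on the resolvent $(\nabla^2F+\ii\tau I)^{-1}$. It needs $\torder(\ep^{-3/2})$ stochastic gradients and Hessians when the sample functions have Lipschitz Hessians. Thus, for smooth samples, the gap in~\cite{RBGM} closes without a second interpolation assumption. When the third derivatives are also Lipschitz, the method needs $\ep^{-4/3-o(1)}$ calls to the same oracle. Neither bound depends on $d$.

For the lower bound we construct infinitely differentiable problems that require $\Omega(\ep^{-4/3})$ samples, however many derivatives are bounded and whatever is computed from the samples. These problems interpolate in the strongest sense: all sample functions are nonnegative and vanish at a common point, which is the only stationary point of $f$. Their dimension is doubly exponential in a power of $1/\ep$, so the lower bound concerns dimension-free guarantees. Table~\ref{tab} collects the results.

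\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Smoothness & \textbf{SGC (this paper)} & SGC \cite{VBS,RBGM} & Bounded variance \cite{ACDFSW,ACDFSS} & Deterministic \cite{BGMST,CDHS1}\\ \hline
$p=1$ & $\Omega(\ep^{-2})$ & $\order(\ep^{-2})$ & $\Theta(\ep^{-4})$ & $\Theta(\ep^{-2})$\\
$p=2$ & $\tilde\Theta(\ep^{-3/2})$ & $\order(\ep^{-2})$ & $\Theta(\ep^{-3})$ & $\Theta(\ep^{-3/2})$\\
$p=3$ & $\ep^{-4/3+o(1)}$ & $\order(\ep^{-2})$ & $\Theta(\ep^{-3})$ & $\Theta(\ep^{-4/3})$\\
$p\ge4$ & $\ep^{-4/3+o(1)}$ & $\order(\ep^{-2})$ & $\Theta(\ep^{-3})$ & $\Theta(\ep^{-(p+1)/p})$\\ \hline
\end{tabular}
\caption{Dimension-free complexity of finding an $\ep$-stationary point with derivatives up to order $p$. The second column follows from Theorems~\ref{th:upper} and~\ref{th:lower}. In the fourth column, $f$ is smooth and the derivative estimates have bounded variance.}\label{tab}
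\end{table}

\medskip
\textbf{More Related Works.} Arjevani et al.~\cite{ACDFSS} showed that under bounded variance the complexity stops improving at $p=2$. Their construction hides the descent direction with high probability, which SGC with a fixed constant does not allow. Stochastic regularization methods attain the deterministic \emph{iteration} counts if the derivative estimates become increasingly accurate in norm~\cite{TSJRJ,SX,GJT}; under bounded variance this takes Hessian batches of size polynomial in $1/\ep$. Gradient methods cannot reach our rates even with exact gradients, since their optimal complexities for $p=2,3$ are $\ep^{-7/4}$ and $\ep^{-5/3}$ up to logarithms~\cite{guilty,Zhou,Zhang}. Trade-offs between exact gradients and approximate Hessians are studied in~\cite{ABSZ}.

Several of our ingredients have precedents. The doubling of the shift in our linear solver is modeled on recursive regularization~\cite{AZ,Foster}. Converting the failure of a subroutine into descent is the idea of~\cite{guilty}. Nesterov~\cite{superfast} obtained third-order rates from second-order information for convex problems, and random signs were used to cancel cubic terms in~\cite{YXG}. In the lower bound, the scalar potential is adapted from~\cite{CDHS2}, and the use of a coordinate that no sample reveals goes back to~\cite{SSSS}.

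\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of multilinear maps. Algorithms start at $x_0=0$, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$. The problem parameters are known to the algorithm.

\begin{assumption}[Smoothness of order $p$]\label{as:smooth}
The gradient of $f$ is $L_1$-Lipschitz. For $2\le q\le p$, the derivative $\nabla^qF(\cdot,\xi)$ is almost surely $L_q$-Lipschitz. For $q\le p$ we have $\E\nabla^qF(x,\xi)=\nabla^qf(x)$.
\end{assumption}

\begin{assumption}[SGC~\cite{VBS}]\label{as:sgc}
There is $\rho>1$ such that $\E\|\nabla F(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2$ for all $x$.
\end{assumption}

\begin{definition}[Oracles]
Each oracle call draws a fresh independent $\xi$. The second-order oracle returns $\nabla F(x,\xi)$ and $\nabla^2F(x,\xi)$ at one query point $x$. The global oracle~\cite{Foster} returns the whole function $F(\cdot,\xi)$.
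\end{definition}

The global oracle can simulate a stochastic oracle of any order, as well as any number of passes over the samples.

\begin{definition}
A point $x$ is $\ep$-stationary if $\|\nabla f(x)\|\le\ep$. It is an $\ep$-local minimizer if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L_2\ep}$.
\end{definition}

Our starting point is that SGC can be differentiated.

\begin{lemma}\label{lm:hess}
Let Assumptions~\ref{as:smooth} and~\ref{as:sgc} hold with $p\ge2$. If $\tau>0$ and $\tau^2\ge L_2\|\nabla f(x)\|/2$, then for all $v$,
\[
\E\|\nabla^2F(x,\xi)v\|^2\le36\rho\left(\|\nabla^2f(x)v\|^2+\tau^2\|v\|^2\right).
\]
\end{lemma}
\begin{proof}
Let $G=\tau^2/L_2$ and scale $v$ so that the bracket equals $G^2$. Then $L_2\|v\|^2\le G$ and $\|\nabla f(x)\|\le2G$. Taylor's theorem gives $\|\nabla f(x+v)\|\le7G/2$ and
\[
\|\nabla^2F(x,\xi)v\|\le\|\nabla F(x+v,\xi)\|+\|\nabla F(x,\xi)\|+G/2 .
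\]
By SGC, the root mean square of the right side is at most $6\sqrt\rho\,G$.
\end{proof}

\begin{remark}
The lemma controls the Hessian noise on each fixed vector, though not in operator norm. This is enough for resolvents. If $H,\bar H$ are symmetric and $v=(H+\ii\tau I)^{-1}w$, then $\|(\bar H+\ii\tau I)^{-1}w-v\|\le\|(\bar H-H)v\|/\tau$. The imaginary shift makes this true whatever negative eigenvalues the sampled matrix $\bar H$ has.
\end{remark}

\section{Stochastic Resolvent Newton Method}
\begin{algorithm}[t]
\caption{Stochastic Resolvent Newton Method}\label{alg}
\textbf{Input:} $x_0$, $\ep$, $\cE$, $\lambda$. Put $\tau=\lambda^{-8}$.\\
\textbf{for} $k=0,1,\dots$ \textbf{do}\\
\hspace*{1em}\textbf{Estimate} $\nabla f(x_k)$, and write the estimate as $G\hat g$ with $G\ge0$, $\|\hat g\|=1$. \textbf{If} $G\le\ep/2$, \textbf{return} $x_k$.\\
\hspace*{1em}\textbf{Set} $r=\cE/G$. The subroutines act on the rescaled functions $h\mapsto F(x_k+rh,\xi)/\cE$.\\
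\hspace*{1em}\textbf{Set} $a+\ii b=\Solve(-\hat g,\tau)$ and apply the first case that holds.\\
\hspace*{2em}\textbf{Case 1:} $\tau\|b\|>1/8$. Take $h=-b/2$ with probability $8/9$, and $h=b$ otherwise.\\
\hspace*{2em}\textbf{Case 2:} $\langle\hat g+\tau b,a\rangle>2\lambda/\tau$. Take $h=\tau(\pm a\pm\sqrt2\,b)$ with independent uniform signs.\\
\hspace*{2em}\textbf{Case 3:} otherwise. Take $h=c(1)$, where $c=\Curve(a,\tau)$.\\
\hspace*{1em}\textbf{If} a subroutine aborts, take instead the random step $h$ that it supplies.\\
\hspace*{1em}\textbf{Update} $x_{k+1}=x_k+rh$.\\
\textbf{end for}
\end{algorithm}

Each iteration of Algorithm~\ref{alg} approximately solves $(H+\ii\tau I)(a+\ii b)=-g$, where $g$ and $H$ are the rescaled gradient and Hessian. The real part $a$ is a damped Newton step, and $\tau b$ is the part of the gradient that this step fails to remove. If $\tau b$ is large, then $b$ is a flat direction along which $f$ decreases. If $\tau b$ is small, the Newton step halves the gradient, unless it reveals negative curvature that we can use instead.

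For $p=2$, Lemma~\ref{lm:hess} makes all of this computable from few samples. For $p=3$ the steps have length about $\ep^{1/3}$ instead of $\ep^{1/2}$, and two difficulties appear. First, the third derivative creates a large gradient along a straight step. The subroutine \Curve\ bends the step into a polynomial curve on which the gradient stays small. Second, the shift $\tau$ is now too small for Lemma~\ref{lm:hess}. But SGC along such a curve bounds the Hessian noise on its tangent vector. When no curve can be built, the third derivative is large on known vectors, and this gives a large decrease of $f$. The subroutines are specified in Appendix~\ref{sec:upper}.

For $p\in\{2,3\}$ set
\begin{align}\label{eq:par}
r_0=\Big(\frac{\ep}{2L_p}\Big)^{1/p},\quad \cE=\frac{\ep r_0}2,\quad \ell=\max\Big\{1,\frac{2L_2r_0^2}{\ep}\Big\},\quad \kappa=\max\Big\{\kappa_0,\ell,\frac{2L_1r_0}{\ep}\Big\}.
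\end{align}
Here $\kappa_0$ is a large constant, which for $p=3$ depends on the integer $N$ below. The notation $\torder$ hides a constant and a power of $\log(\kappa(1+\Delta/\cE)/\delta)$, both depending only on $N$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:sgc} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} with restarts returns an $\ep$-stationary point within the following number of calls to the second-order oracle.
\begin{itemize}
\item[a)] For $p=2$, choosing $\lambda=(\log\kappa)^{-2}$, the number is $\torder\big(\rho\,(1+\Delta L_2^{1/2}\ep^{-3/2})\big)$.
\item[b)] For $p=3$ and any integer $N\ge2$, choosing $\lambda=\kappa^{-1/N}$, the number is
\[
\torder\big(\kappa^{12/N}\rho\,(1+\Delta L_3^{1/3}\ep^{-4/3})\big).
\]
\item[c)] With an added stopping test, the output is an $\ep$-local minimizer, and these bounds are multiplied by $\log(2d)$. For $p=3$ this part assumes $\ep\le L_2^3/L_3^2$.
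\end{itemize}
\end{theorem}

\begin{remark}
In part b) we have $\kappa=\order(\ep^{-2/3})$ as $\ep\to0$, and $N$ is arbitrary. The complexity is therefore $\order(\rho\,\ep^{-4/3-\alpha})$ for every $\alpha>0$. This is better than the rate of the cubic-regularized Newton method with exact derivatives.
\end{remark}

\begin{remark}
The assumptions differ from those behind the $\torder(\ep^{-5/2})$ bound of~\cite{RBGM}. That result needs smoothness only of $f$, together with a fourth-moment bound on the Frobenius norm of the Hessian noise. We need smoothness of the sample functions, and no moment or tail condition besides SGC.
\end{remark}

\section{Lower Bound for Methods of Any Order}\label{sec:lowermain}
Under SGC, an algorithm can always follow the true gradient flow by drawing a few fresh samples per step. A method of order $p\ge4$ would have to do better, by extracting many steps from the same samples. We construct a quartic polynomial that prevents this. The problem hides a vector of $2^T$ signs, and each sample reveals a random fraction of them, so about $T$ samples are needed to see them all. The objective takes the tensor square of this vector $T$ times in a row. After that, a single wrong sign causes an error of constant size.

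Fix an integer $T\ge4$, let $D=2^T$, and let $\theta\in\{\pm1\}^D$. Put $E_0=\R^D$ and $E_k=E_{k-1}\otimes E_{k-1}$. We view elements of $E_k$ both as Euclidean vectors and as square matrices acting on $E_{k-1}$, so $\|x_k\|$ is the Frobenius norm. The variable is $x=(x_0,\dots,x_T)\in\bigoplus_kE_k$. The hidden solution $z=z(\theta)$ consists of the unit vectors
\[
z_0=\theta/\sqrt D,\qquad z_k=z_{k-1}z_{k-1}^\top .
\]
Let $R\ge8$ and $\eta=10^{-5}$. On the set where all $\|x_k\|\le R$, define
\begin{align}\label{eq:W}
W(x)=\frac{\|x_0\|^4}4-\frac{\|x_0\|^2}2+\frac14+\sum_{k=1}^T\Big[\frac{\|x_k\|^4}4-\frac{\tr x_k^3}3+\frac1{12}+\frac\eta2\|x_k-x_{k-1}x_{k-1}^\top\|^2\Big].
\end{align}
Appendix~\ref{sec:lower} extends $W$ to the whole space. It does not depend on $\theta$.

A sample is a set $S\subseteq\{1,\dots,D\}$, whose law has parameters $\pi\in(0,1]$ and $\beta\in(0,1/4]$. With probability $1-\pi$ the set is empty. Otherwise the sample is \emph{active}, and $S$ contains each index independently with probability $1-\beta$. Let $I_S$ be the coordinate projection on $S$. Let $P_0$ be the orthogonal projection on $\{y\in\R^D:I_Sy\in\R I_S\theta\}$, and let $P_k=P_{k-1}\otimes P_{k-1}$. For a large absolute constant $M$, define
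\begin{align}\label{eq:F}
F(x,S)=W(x)+\frac M{2\pi}\Big(\|I_S(x_0-z_0)\|^2+\sum_{k=1}^T\|(I-P_k)x_k\|^2\Big).
\end{align}
This function depends on $\theta$ only through $I_S\theta$. Rescaling it gives the following theorem, in which
\[
\cL(s)=\min_{1\le q\le p}L_qs^{q-3},\qquad \bar\rho=\frac{\rho}{\log\left(2+1/(\rho-1)\right)}.
\]

\begin{theorem}\label{th:lower}
For every $p\ge1$ there is $c_p>0$ such that the following holds. Let $\rho>1$ and $\Delta,L_1,\dots,L_p,s,\ep>0$ satisfy $\ep\le c_p\cL(s)s^3$ and $c_p\Delta\cL(s)^{1/3}\ep^{-4/3}\ge1$. There is a finite family of problems in a common dimension, satisfying Assumptions~\ref{as:smooth} and~\ref{as:sgc} and $f(0)-f^*\le\Delta$, with the following property. Any randomized algorithm that makes at most
\[
c_p\,\bar\rho\,\Delta\,\cL(s)^{1/3}\,\ep^{-4/3}
\]
calls to the global oracle returns an $\ep$-stationary point with probability less than $1/4$ on some member of the family.
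\end{theorem}

Taking $s=1$ and applying Theorem~\ref{th:upper}b) gives our main conclusion.

\begin{theorem}\label{th:main}
Fix $p\ge3$, $\rho>1$ and $\Delta,L_1,\dots,L_p>0$. Let $n(\ep)$ be the least number of oracle calls that suffices, in every dimension, to find an $\ep$-stationary point with probability $1/2$ under Assumptions~\ref{as:smooth} and~\ref{as:sgc}. For the second-order oracle, the global oracle, and every oracle in between,
\[
\lim_{\ep\to0}\frac{\log n(\ep)}{\log(1/\ep)}=\frac43 .
\]
\end{theorem}

\begin{remark}
For $p\le3$, $\rho\ge2$ and small $\ep$, the choice $s=(\ep/(c_pL_p))^{1/p}$ gives $\cL(s)=L_ps^{p-3}$ and the bound $\Omega(\rho\Delta L_p^{1/p}\ep^{-(p+1)/p})$. Hence the linear dependence on $\rho$ in Theorem~\ref{th:upper} is optimal as well.
\end{remark}

\begin{remark}
The separation for $p\ge4$ needs very little noise. All derivatives of order at least three are exact in~\eqref{eq:F}. For $\rho=1+\ep^{100}$ the bound is still $\Omega(\ep^{-4/3}/\log(1/\ep))$. Moreover, the deterministic bound of~\cite{BGMST} involves only $\Delta$, $L_p$ and $\ep$. Under SGC no finite bound in terms of $\rho,\Delta,L_p,\ep$ exists for $p\ge4$: take $L_q=L_ps^{p-q}$ and let $s\to\infty$.
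\end{remark}

\begin{remark}\label{rm:limits}
The hard problems have dimension about $2^{T2^T}$, with $T$ of order $\ep^{-4/3}$. Theorem~\ref{th:lower} therefore does not exclude faster rates for $p\ge4$ that carry a factor $\log d$. Also, their Hessian noise is bounded in operator norm, but its Frobenius norm grows with $d$.
\end{remark}

\section{Summary}
We determined the exponent of the dimension-free complexity of nonconvex optimization under the strong growth condition at every order of smoothness. It equals $2$, $3/2$ and $4/3$ for $p=1,2,3$, as in the deterministic setting, and it remains $4/3$ afterwards. Stochastic gradients and Hessians suffice to attain it. We leave open whether the factor $\kappa^{12/N}$ can be made polylogarithmic, and whether the barrier at $4/3$ persists in polynomial dimension.

\appendix
\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}
In this appendix, $C$ and the constants in $\order(\cdot)$ depend only on $N$, where $N=1$ if $p=2$. For both choices of $\lambda$ we have $\lambda\log\kappa\to0$ as $\kappa\to\infty$. We choose $\kappa_0$ last, so that inequalities such as $C\lambda\log\kappa\le1$ and $C\le\log\kappa$ hold wherever they are used. Put
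\[
J=\lceil\log_2\kappa\rceil,\qquad \nu=\frac{\lambda^2}{800(J+1)}.
\]

\textbf{Preliminaries I: rescaling.} Within one iteration, $F$ and $f$ denote the rescaled functions, whose gradients are the original ones divided by $G$. We have $G\ge\ep/2$ and $r\le r_0$. By~\eqref{eq:par}, $\nabla f$ is $\kappa$-Lipschitz, $\nabla^2F$ is $\ell$-Lipschitz and $\nabla^pF$ is $1$-Lipschitz. Write $g=\nabla f(0)$, $H=\nabla^2f(0)$ and $H_\xi=\nabla^2F(0,\xi)$. Let $\cT=\nabla^3f(0)$ if $p=3$ and $\cT=0$ if $p=2$. Then $\|H\|,\|\cT\|\le\kappa$ and
\begin{align}
\big\|\nabla f(h)-g-Hh-\tfrac12\cT[h,h]\big\|&\le\|h\|^p,\label{eq:t1}\\
f(h)-f(0)&\le\langle g,h\rangle+\tfrac12h^\top Hh+\tfrac16\cT[h,h,h]+\|h\|^{p+1}.\label{eq:t2}
\end{align}
We assume $\|g\|\le2$, which holds whenever the first gradient estimate is valid in the sense defined below.

Let $B_\tau=H+\ii\tau I$. For $s=a+\ii b$ we have $\|B_\tau s\|^2=\|Hs\|^2+\tau^2\|s\|^2=\|B_\tau a\|^2+\|B_\tau b\|^2$. For real $v$ put $\|v\|_*^2=v^\top(|H|+I)v$, where $|H|=(H^2)^{1/2}$. If $\tau\ge1$, then
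\begin{align}\label{eq:energy}
\|v\|_*^2\le\|v\|\|Hv\|+\|v\|^2\le2\|B_\tau v\|^2/\tau .
\end{align}

\begin{lemma}\label{lm:split}
Let $w$ be real, $s=a+\ii b$ and $e=B_\tau s+w$. Then
\begin{align}\label{eq:split}
w+Ha=\tau b+\re e,\qquad Hb=-\tau a+\im e .
\end{align}
If $\|e\|\le\tau\|s\|/8$, then $\langle w,b\rangle\ge\frac78\tau\|s\|^2$ and $\|Hb\|\le\frac98\tau\|s\|$.
\end{lemma}

\textbf{Preliminaries II: estimates.} Let $\sigma(v)=(\E\|H_\xi v\|^2/\rho)^{1/2}$. Call $v\in\mathbb C^d$ \emph{$\tau$-quiet} if $\sigma(v)\le Q\|B_\tau v\|$. The constant $Q\ge6$ depends only on $N$ and is fixed in the proof of Lemma~\ref{lm:certify}. A vector is quiet if its real and imaginary parts are. Lemma~\ref{lm:hess} shows that
\begin{align}\label{eq:allquiet}
\text{every vector is $\tau$-quiet if $\tau\ge\sqrt\ell$.}
\end{align}
Note that $\ell=1$ when $p=2$. A \emph{batch} is an average of $n_1=\lceil36Q^2\rho/\nu^2\rceil$ fresh oracle answers at one point.

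\begin{lemma}\label{lm:est}
Each of the following can be computed from $n_2$ batches, with failure probability at most $e^{-n_2/8}$.
\begin{itemize}
\item[(E1)] Given $h$, an estimate of $\nabla f(h)$ with error at most $\nu\|\nabla f(h)\|$.
\item[(E2)] Given $v$, an estimate of $Hv$ with error at most $\nu\sigma(v)/Q$.
\item[(E3)] Given $y$ and $\tau>0$, a vector $s$ with $\tau\|s-B_\tau^{-1}y\|\le\min_v\{4\|B_\tau v-y\|+\nu\sigma(v)/Q\}$.
\end{itemize}
\end{lemma}

An estimate is \emph{valid} if it satisfies its bound.

\medskip
\textbf{Preliminaries III: subroutines.} A \emph{jump} is a random step $h$, drawn with fresh internal randomness, such that
\[
\|h\|\le C,\qquad \E f(h)\le f(0)-\lambda^8/1000 .
\]
A subroutine may \emph{abort} by supplying a jump. This ends all pending calls and the current iteration. Call $\tau$ \emph{admissible} if $\tau\ge\min\{\lambda^{-8},\sqrt\ell\}$. The next four lemmas assume that all estimates are valid.

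\begin{lemma}\label{lm:curve}
Let $\tau\ge\lambda^{-8}$, and let $v$ be real with $\|B_\tau v\|\le2$. Then $\Curve(v,\tau)$ aborts or returns $c(t)=tv+\sum_{j=2}^Nt^ja_j$ such that
\[
\|a_j\|\le4\lambda^4/\tau,\qquad\|\nabla f(c(t))-g-tHv\|\le2N\lambda\quad\text{for }0\le t\le1 .
\]
\end{lemma}

\begin{lemma}\label{lm:certify}
For admissible $\tau$ and any $v\in\mathbb C^d$, $\Certify(v,\tau)$ aborts or returns. If it returns, then $v$ is $\tau$-quiet.
\end{lemma}

\begin{lemma}\label{lm:solve}
For admissible $\tau$ and any $w\in\mathbb C^d$, $\Solve(w,\tau)$ aborts or returns $s$ with $\|B_\tau s-w\|\le\lambda^2\|w\|$.
\end{lemma}

\begin{lemma}\label{lm:cost}
One iteration of Algorithm~\ref{alg} uses at most $(C\log\kappa)^{N+4}$ estimates.
\end{lemma}

\textbf{Finishing the proof.} We show that every iteration makes a jump or halves the gradient at little cost. A potential function then bounds the number of iterations.

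\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{One iteration.} Suppose that all estimates are valid and $G>\ep/2$. Then $\|g-\hat g\|\le\lambda^2$. If \Solve\ returns $s=a+\ii b$, then $\|B_\tau s\|\le2$ and $\|s\|\le2/\tau$, and $e=B_\tau s+g$ has norm at most $2\lambda^2$.

In Case 1, $h=-\zeta b$ with $\E\zeta=\E\zeta^2=1/3$ and $\E\zeta^3=0$. Since $\tau\|s\|>1/8$, Lemma~\ref{lm:split} applies, and~\eqref{eq:t2} gives
\[
\E f(h)-f(0)\le\Big(-\frac7{24}+\frac3{16}\Big)\tau\|s\|^2+\frac8{\tau^3}\le-\frac1{1000\tau}.
\]
So $h$ is a jump. For the other cases put $\hat q=\frac12\langle\hat g+\tau b,a\rangle$. By~\eqref{eq:split},
\begin{align}\label{eq:q}
\langle g,a\rangle+\tfrac12a^\top Ha=\hat q+\order(\lambda^2/\tau),\qquad a^\top Ha+2b^\top Hb=-2\hat q+\order(\lambda^2/\tau).
\end{align}
In Case 2 we have $\hat q>\lambda/\tau$, and $h$ is symmetric with $\|h\|\le4$. Hence $\E f(h)-f(0)\le-\lambda\tau/2+C\le-1$, and $h$ is a jump.

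In Case 3, suppose that \Curve\ returns. Lemma~\ref{lm:curve}, \eqref{eq:split} and~\eqref{eq:q} give
\[
\|\nabla f(h)\|\le\tfrac18+C\lambda\le\tfrac14,\qquad
f(h)-f(0)=\int_0^1\langle\nabla f(c(t)),c'(t)\rangle\,dt\le\hat q+C\lambda/\tau\le C\lambda^9 .
\]

\emph{Parts a) and b).} Return to the original units. Let $\omega=\lambda^8/(4000\log_2\kappa)$ and
\[
\Phi(x)=\frac{f(x)-f^*}{\cE}+\omega\log_2\max\Big\{2,\frac{16\|\nabla f(x)\|}{\ep}\Big\}\ \ge\ \omega .
\]
An iteration that does not stop has $\|\nabla f(x_k)\|\ge G/2\ge\ep/4$. After a jump the gradient norm is at most $C\kappa G$, so the logarithm grows by at most $2\log_2\kappa$. Hence $\Phi$ decreases in expectation by at least $\lambda^8/2000\ge\omega$. In Case 3 without an abort, the logarithm drops by at least $1$, so $\Phi$ decreases by at least $\omega-C\lambda^9\ge\omega/2$.

Set the potential to zero when the algorithm stops or an estimate is invalid. Until then, every iteration decreases it by at least $\omega/2$ in conditional expectation. So the expected number of iterations until one of these events is at most $2\Phi(x_0)/\omega$. Since $\|\nabla f(x_0)\|^2\le2L_1\Delta\le\kappa\ep^2\Delta/\cE$, we have $\Phi(x_0)\le C(1+\Delta/\cE)$. By Markov's inequality, one of the two events occurs within $K=\order((1+\Delta/\cE)/\omega)$ iterations with probability at least $1/2$.

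Restart from $x_0$ after $K$ iterations, with at most $\lceil\log_2(2/\delta)\rceil$ runs. Halt if an iteration exceeds the budget of Lemma~\ref{lm:cost}. This caps the number of estimates, so a logarithmic $n_2$ makes all of them valid with probability $1-\delta/2$. With probability $1-\delta$, the algorithm therefore stops at a point where $\|\nabla f\|\le G/(1-\nu)\le\ep$. The number of oracle calls is $\torder(Kn_1)=\torder(\rho\lambda^{-12}(1+\Delta/\cE))$.

\emph{Part c).} When $G\le\ep/2$, rescale as if $G=\ep/2$, so that still $\|g\|\le2$. For $\tau=2^j\sqrt\ell$ with $0\le j\le J$, let
\[
Z_\tau=\re(\tau B_\tau^{-1})=\tau H(H^2+\tau^2I)^{-1}.
\]
Let $\bar H$ be a Hessian batch and $w$ a fixed unit vector. By~\eqref{eq:allquiet},
\[
\tau\,\E\|(\bar H+\ii\tau I)^{-1}w-B_\tau^{-1}w\|\le\E\|(\bar H-H)B_\tau^{-1}w\|\le\nu .
\]
So the symmetric matrix $\re(\tau(\bar H+\ii\tau I)^{-1})$, whose norm is at most $1/2$, has mean within $\nu$ of $Z_\tau$. The matrix Hoeffding inequality~\cite[Theorem 1.3]{Tropp} says that an average of $m$ independent centered symmetric $d\times d$ matrices of norm at most $1$ has norm at least $t$ with probability at most $2de^{-mt^2/8}$. Hence $\order(n_2+\log d)$ batches give $\hat Z_\tau$ with $\|\hat Z_\tau-Z_\tau\|\le1/20$, with failure probability at most $e^{-n_2/8}$. We count this as one more kind of estimate.

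Stop if $\lambda_{\min}(\hat Z_\tau)>-3/10$ for all these $\tau$. An eigenvalue of $H$ in $[-2\tau,-\tau]$ would force $\lambda_{\min}(Z_\tau)\le-2/5$. So stopping implies $\lambda_{\min}(H)>-\sqrt\ell$. Under our assumption $\ell=2L_2r_0^2/\ep$, and in the original units this bound reads $\lambda_{\min}(\nabla^2f(x_k))>-\sqrt{L_2\ep/2}$.

Otherwise we have a shift $\tau$ and a unit vector $w$ with $w^\top Z_\tau w\le-1/4$. Let $s=a+\ii b=\Solve(w,\tau)$. Then
\[
\tau(a^\top Ha+b^\top Hb)=(B_\tau s)^*Z_\tau(B_\tau s)\le-1/5 .
\]
Take $h=\tau(\pm a\pm b)/100$ with independent signs. Then $\|h\|\le0.015$, and~\eqref{eq:t2} gives $\E f(h)-f(0)\le-10^{-5}+0.015^3$. So $h$ is a jump, and the potential argument applies unchanged.
\end{proof}

\subsection{Proofs of Lemmas related to the resolvent Newton method}
\begin{proof}[Proof of Lemma~\ref{lm:split}]
The identities~\eqref{eq:split} are the real and imaginary parts of $e=B_\tau s+w$. They give $\langle w,b\rangle=\tau\|s\|^2+\langle\re e,b\rangle-\langle\im e,a\rangle\ge\tau\|s\|^2-\|e\|\|s\|$ and $\|Hb\|\le\tau\|s\|+\|e\|$.
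\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:est}]
We use the median rule of~\cite{HS}. Among $n_2$ independent copies of a random vector $Y$, select the copy that is the center of the smallest ball containing more than half of the copies. Suppose that $\|Y-v\|\le t$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies are within $t$ of $v$, except with probability $e^{-n_2/8}$. The selected ball then has radius at most $2t$ and contains one of these copies. So its center is within $3t$ of $v$.

With Chebyshev's inequality and $6\sqrt{\rho/n_1}\le\nu/Q$, this proves (E1) and (E2). For (E3), take $Y=(\bar H+\ii\tau I)^{-1}y$, where $\bar H$ is a Hessian batch. Let $v$ attain the minimum; it does not depend on the new batches. Then
\[
\tau\|Y-v\|\le\|y-B_\tau v\|+\|(\bar H-H)v\|,\qquad\tau\|v-B_\tau^{-1}y\|\le\|y-B_\tau v\|,
\]
and the same argument applies.
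\end{proof}

The three subroutines call one another. At shifts $\tau\ge\sqrt\ell$, \Certify\ does nothing and \Solve\ makes no further calls. In general, \Curve\ calls \Solve\ at shifts at least $\lambda^{-4}\tau$, and \Certify\ calls \Curve\ at shift $\tau$. \Solve\ calls \Certify\ at shift $\tau$ and itself at shifts at least $2\tau$. The next three proofs therefore form one downward induction on the shift.

\begin{proof}[Proof of Lemma~\ref{lm:curve}]
If $p=2$, return $c(t)=tv$ and use~\eqref{eq:t1}. Let $p=3$. Put $a_1=v$, and $a_j=0$ for $j>N$. The polynomial $g+Hc(t)+\frac12\cT[c(t),c(t)]$ has coefficients $w_0=g$ and
\[
w_j=Ha_j+\frac12\sum_{i=1}^{j-1}\cT[a_i,a_{j-i}],\qquad1\le j\le2N .
\]
Note that $w_j$ depends only on $a_1,\dots,a_j$. Put $\mu_j=\lambda^{4(j-1)}/\tau$ and $\Gamma_m=\kappa\lambda^m$, so that $\Gamma_N=1$ and $\Gamma_{N+1}=\lambda$. We start from $a_2=\dots=a_N=0$ and maintain
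\begin{align}\label{eq:inv}
\|a_j\|\le4\mu_j,\qquad\|a_j\|_*\le(N+1)\sqrt{8\mu_j}.
\end{align}
For $j=1$ this follows from~\eqref{eq:energy}. Under~\eqref{eq:inv}, the sum in $w_j$ has norm at most $C\kappa\lambda^{4j+8}$. Hence $\|w_j\|\le\Gamma_0$ whenever $a_j=0$, and $\|w_j\|\le\lambda$ for all $j>N$. Also, the remainder in~\eqref{eq:t1} at $h=c(t)$, $t\in[0,1]$, is at most $C\tau^{-3}\le\nu$.

\emph{The procedure.} \Curve\ runs $\Fix(2,N+1)$. The call $\Fix(N+1,n)$ does nothing. For $2\le j\le N$ and $0\le n\le N+1$, the call $\Fix(j,n)$ is as follows.
\begin{enumerate}
\item Set $a_j=0$.
\item For $m=0,\dots,n-1$, run $\Fix(j+1,m)$ and then make correction $(j,m)$, described below.
\item Run $\Fix(j+1,n)$.
\end{enumerate}
We claim that if $\|w_i\|\le\Gamma_n$ for $2\le i<j$ when $\Fix(j,n)$ is called, then $\|w_i\|\le\Gamma_n$ for all $i\ge2$ when it returns. With~\eqref{eq:inv}, the claim proves the lemma. It holds for $j=N+1$. By downward induction on $j$ and induction on $m$, it suffices to prove the following for $m\le N$: if $\|w_i\|\le\Gamma_m$ for all $i\ge2$, then correction $(j,m)$ either aborts, or preserves~\eqref{eq:inv} and achieves $\|w_j\|\le\Gamma_{m+1}$.

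\emph{The correction.} Since $\|w_0\|,\|w_1\|\le2\le2\Gamma_m$, the gradient on the curve has norm at most $C\Gamma_m$. Apply (E1) at $c(t)$ for $2N+1$ equally spaced $t\in[0,1]$ and interpolate. This gives $\hat w$ with $\|\hat w-w_j\|\le C\nu\Gamma_m\le\lambda^2\Gamma_m$. Put
\[
l_m=64^{m-N}\mu_j/\Gamma_m,\qquad\tau'=\Gamma_m/l_m\ge1/\mu_j\ge\lambda^{-4}\tau,
\]
and compute $s=a+\ii b=\Solve(-\hat w,\tau')$. Then $e=B_{\tau'}s+w_j$ has norm at most $3\lambda^2\Gamma_m$, so $\|B_{\tau'}s\|\le2\Gamma_m$. Consequently $\|s\|\le2l_m$, and $\|a\|_*^2\le8\Gamma_ml_m\le8\mu_j$ by~\eqref{eq:energy}.

If $\tau'\|b\|\le\lambda\Gamma_m/2$, add $a$ to $a_j$. By~\eqref{eq:split}, the new $w_j$ is $\tau'b+\re e$, which has norm at most $\Gamma_{m+1}$. Since $l_{m-1}=\lambda l_m/64$, the new $a_j$ has norm at most $4l_m\le4\mu_j$. It is a sum of at most $N+1$ corrections, so~\eqref{eq:inv} is preserved.

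\emph{The abort.} Otherwise $\|s\|>\lambda l_m/2$. Then $\|e\|\le\tau'\|s\|/8$ and $\|a_j\|\le\lambda l_m/16\le\|s\|/8$. By Lemma~\ref{lm:split},
\[
\sum_{i=1}^{j-1}\cT[a_i,a_{j-i},b]=2\langle w_j,b\rangle-2\langle a_j,Hb\rangle\ge\tau'\|s\|^2 .
\]
Put $\hat a_i=a_i/\sqrt{\mu_i}$ and $\hat b=b/(\sqrt{\tau'}\|s\|)$. By~\eqref{eq:inv}, \eqref{eq:energy} and Lemma~\ref{lm:split}, these vectors have $\|\cdot\|_*$-norm at most $C$. The number $\sqrt{\mu_i\mu_{j-i}}=\lambda^{-2}\sqrt{\mu_j/\tau}$ does not depend on $i$ and is at most $\lambda^2\sqrt{\mu_j}$. Also $\sqrt{\tau'}\|s\|\ge\frac\lambda2\sqrt{\Gamma_ml_m}\ge\frac\lambda28^{-N}\sqrt{\mu_j}$. Therefore
\[
\Theta:=\sum_{i=1}^{j-1}\cT[\hat a_i,\hat a_{j-i},\hat b]\ge\frac{8^{-N}}{2\lambda}.
\]
With $\varphi$ uniform on $[0,2\pi]$ and one independent uniform sign, abort with
\[
h=\pm\sum_{i=1}^{j-1}\cos(i\varphi)\,\hat a_i-\cos(j\varphi)\,\hat b .
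\]
Then $\E h=0$ and $\|h\|\le\|h\|_*\le C$. In $\E\cT[h,h,h]$, the terms that are odd in the sign vanish, and $\E\cos^3(j\varphi)=0$. For $1\le i,i'<j$, the mean of $\cos(i\varphi)\cos(i'\varphi)\cos(j\varphi)$ is $1/4$ if $i+i'=j$ and zero otherwise. So $\E\cT[h,h,h]=-3\Theta/4$. By~\eqref{eq:t2}, $\E f(h)-f(0)\le C-\Theta/8\le-1$, and $h$ is a jump.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:certify}]
If $\tau\ge\sqrt\ell$, return at once, which is correct by~\eqref{eq:allquiet}. Otherwise $p=3$ and $\lambda^{-8}\le\tau\le\kappa$. We treat real and imaginary parts separately, so let $v$ be real and nonzero. Scale it to norm $1/(2\kappa)$, so that $\|B_\tau v\|\le1$. Then repeat the following: run $\Curve(v,\tau)$, estimate $\|B_\tau v\|$ by (E2), return if the estimate is at least $3/4$, and otherwise double $v$.

Suppose that $\|B_\tau v\|\le2$ and \Curve\ returns $c$. Then $\|\nabla f(c(t))\|\le5$ on $[0,1]$. The random polynomial
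\[
t\mapsto\nabla F(0,\xi)+H_\xi c(t)+\tfrac12\nabla^3F(0,\xi)[c(t),c(t)]
\]
is within $1$ of $\nabla F(c(t),\xi)$ on $[0,1]$. By SGC, its root mean square norm is at most $6\sqrt\rho$ at each such $t$. It has degree at most $2N$, and its linear coefficient is $H_\xi v$. Lagrange interpolation gives $\sigma(v)\le C_0$, where $C_0$ depends only on $N$. Fix $Q=\max\{6,2C_0\}$.

The estimate of $\|B_\tau v\|$ then has error at most $\nu\le1/4$. If we continue, then $\|B_\tau v\|\le1$, so the doubled vector is a legal input to \Curve. If we return, then $\|B_\tau v\|\ge1/2$, so $v$ is $\tau$-quiet. The loop ends after $\order(\log\kappa)$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:solve}]
If $w=0$, return $0$. Otherwise scale so that $\|w\|=1$. Put $\tau_j=2^j\tau$.

\emph{First phase.} Let $s_0=0$. For $j=0,\dots,J$, put $y_j=w+\ii(\tau_j-\tau)s_j$ and obtain $s_{j+1}$ from (E3) with input $(y_j,\tau_j)$. Let $s=s_{J+1}$. Run $\Certify(s,\tau)$, estimate $\|B_\tau s-w\|$ by (E2), and return $s$ if the estimate is at most $\lambda^2/2$.

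After \Certify, the error of this estimate is at most $\nu(1+\|B_\tau s-w\|)$. So a returned vector satisfies the lemma, and the test is passed whenever $\|B_\tau s-w\|\le\lambda^2/4$.

Let $u_j=B_{\tau_j}^{-1}y_j$ and $\varrho_j=B_\tau u_j-w$, so that $\varrho_0=0$. Call step $j$ \emph{accurate} if $\tau_j\|s_{j+1}-u_j\|\le100\nu$. By the definitions, $B_{\tau_{j+1}}(u_{j+1}-u_j)=-\varrho_j+\ii(\tau_{j+1}-\tau)(s_{j+1}-u_j)$. With $A_j=B_\tau B_{\tau_{j+1}}^{-1}$ this gives
\[
\varrho_{j+1}=(I-A_j)\varrho_j+\ii(\tau_{j+1}-\tau)A_j(s_{j+1}-u_j).
\]
Diagonalizing $H$ shows that $\|A_j\|\le1$ and $\|I-A_j\|\le1$. Hence
\begin{align}\label{eq:acc}
\|\varrho_j\|\le200j\nu\quad\text{and}\quad\|B_\tau u_j\|\le2\qquad\text{if all steps before $j$ are accurate.}
\end{align}
If all steps are accurate, then $\|B_\tau\|\le2\tau_J$ gives $\|B_\tau s-w\|\le200(J+1)\nu=\lambda^2/4$, and the test is passed. This always happens when $\tau\ge\sqrt\ell$: take $v=u_j$ in (E3), and use~\eqref{eq:allquiet} and~\eqref{eq:acc} inductively.

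\emph{Second phase.} If the test fails, do the following for $j=0,\dots,J$. Start from $v=0$ and repeat $\lceil C\log\kappa\rceil$ times: run $\Certify(v,\tau)$, obtain an estimate $\hat z$ of $z=y_j-B_{\tau_j}v$ by (E2), and add $\Solve(\hat z,2\tau_j)$ to $v$.

We show that this phase always aborts. Suppose that it does not, and let $j$ be the first inaccurate step. By~\eqref{eq:acc},
\[
\|B_\tau v\|\le\|B_\tau u_j\|+\|B_{\tau_j}(v-u_j)\|\le2+\|z\| .
\]
After \Certify, we therefore have $\|\hat z-z\|\le\nu(2+\|z\|)$. The matrix $A=B_{\tau_j}B_{2\tau_j}^{-1}$ satisfies $\|A\|\le1$ and $\|I-A\|\le1/2$. So the next residual has norm at most
\[
\tfrac12\|z\|+\|\hat z-z\|+\lambda^2\|\hat z\|\le\tfrac34\|z\|+3\nu .
\]
Initially $\|z\|=\|B_{\tau_j}u_j\|\le2^j\|B_\tau u_j\|\le4\kappa$. Thus, within $\order(\log\kappa)$ rounds, \Certify\ returns on a vector $v$ with $\|z\|\le20\nu$ and $\|B_\tau v\|\le3$. Using this $v$ in the bound (E3) for step $j$ gives $\tau_j\|s_{j+1}-u_j\|\le83\nu$. So step $j$ was accurate, a contradiction.
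\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cost}]
A first phase at shift $\tau$, together with its calls of \Certify\ and \Curve, makes $\order(\log\kappa)$ estimates. It also makes $\order(\log\kappa)$ calls of \Solve\ at shifts at least $\lambda^{-4}\tau$, and none if $\tau\ge\sqrt\ell$. This recursion has depth at most $N$. So a call of any subroutine uses at most $(C\log\kappa)^{N+1}$ estimates before it returns, aborts, or starts a second phase at some depth.

A second phase never returns, so the second phases of one iteration are nested. Their shifts at least double from one to the next and lie in $[1,\sqrt\ell)$. Hence there are at most $J$ of them. Each makes $\order(\log^2\kappa)$ direct calls and estimates. Multiplying these bounds proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}
We use the notation of Section~\ref{sec:lowermain}, and first extend $W$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Fix a smooth convex function $\psi$ that equals $t^2$ on $[0,4]$ and is affine on $[5,\infty)$. Put $\tilde x_k=\chi(\|x_k\|/R)x_k$ and $U(x_k)=R^4\psi(\|x_k\|^2/R^2)$, and define
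\[
W(x)=\frac{U(x_0)}4-\frac{\|x_0\|^2}2+\frac14+\sum_{k=1}^T\Big[\frac{U(x_k)}4-\frac{\tr\tilde x_k^3}3+\frac1{12}+\frac\eta2\|\tilde x_k-\tilde x_{k-1}\tilde x_{k-1}^\top\|^2\Big].
\]
This agrees with~\eqref{eq:W} when all $\|x_k\|\le R$. We call the last term in the bracket \emph{link $k$}.

\begin{lemma}\label{lm:reg}
We have $W\ge0$, $W(z)=0$ and $W(0)\le T$. For every $j\ge2$, $\|\nabla^jW\|\le C_jR^{4-j}$, where $C_j$ depends only on $j$.
\end{lemma}

Let $\Pi_S=\mathrm{diag}(I_S,I-P_1,\dots,I-P_T)$, and let $\Sigma$ be its mean over active samples. Since $P_kz_k=z_k$ and $\Pi_\emptyset=0$,
\[
F(x,S)=W(x)+\frac M{2\pi}\|\Pi_S(x-z)\|^2,\qquad f(x)=W(x)+\frac M2(x-z)^\top\Sigma(x-z).
\]
Let $V=\{0\}\oplus\R z_1\oplus\dots\oplus\R z_T$, and let $\Pi$ be the orthogonal projection on $V^\perp$. The next lemma shows that the mean penalty keeps its strength on all the tensor powers.

\begin{lemma}\label{lm:gap}
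$(1-2\beta)\Pi\preceq\Sigma\preceq\Pi$.
\end{lemma}

The following error bounds give SGC and exclude spurious stationary points.

\begin{lemma}\label{lm:error}
There are absolute constants $M\ge2$, $C_*\ge1$ and $c_0>0$ such that, for all $x$,
\begin{itemize}
\item[a)] $\|\Pi(x-z)\|\le C_*\|\nabla f(x)\|$;
\item[b)] if $\|\nabla f(x)\|\le c_0$, then $\|x-z\|<1/2$.
\end{itemize}
\end{lemma}

Finally, locating $z$ requires guessing every sign that has not been revealed.

\begin{lemma}\label{lm:info}
Let $\theta$ be uniform, and let $\hat x$ be computed from $n\le T/(20\pi\log_2(1/\beta))$ sample functions and independent randomness. Then $\mathbb P(\|\hat x-z\|<1/2)<1/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $y=\Pi(x-z)$. Each $\Pi_S$ is an orthogonal projection that vanishes on $V$, so $\nabla F-\nabla f=M(\Pi_S/\pi-\Sigma)y$. Put $K=M^2C_*^2$. By Lemmas~\ref{lm:gap} and~\ref{lm:error}a),
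\[
\E\|\nabla F-\nabla f\|^2=M^2y^\top\Sigma(\pi^{-1}I-\Sigma)y\le K(\pi^{-1}-1+2\beta)\|\nabla f\|^2 .
\]
Choose $\pi^{-1}=1+(\rho-1)/(2K)$ and $\beta=\min\{\rho-1,1\}/(4K)$. Then Assumption~\ref{as:sgc} holds, and $1/(20\pi\log_2(1/\beta))\ge c\bar\rho$ for an absolute constant $c>0$. By Lemmas~\ref{lm:error}b) and~\ref{lm:info}, an algorithm with at most $c\bar\rho T$ samples finds a $c_0$-stationary point with probability less than $1/4$ for some $\theta$.

It remains to rescale. By Lemma~\ref{lm:reg}, $f(0)-f^*\le T+M/2\le MT$. The penalty is quadratic, so there is a constant $K_p$ with $\|\nabla^2f\|\le K_pR^2$ and $\|\nabla^{q+1}F\|\le K_pR^{3-q}$ for $2\le q\le p$. Set
\[
\mu=\frac{\cL(s)}{K_p},\qquad r=\Big(\frac{\ep}{c_0\mu}\Big)^{1/3},\qquad R=\frac sr,\qquad T=\Big\lfloor\frac{\Delta}{M\mu r^4}\Big\rfloor,
\]
and use the sample functions $x\mapsto\mu r^4F(x/r,S)$. For small $c_p$, the two hypotheses of the theorem give $R\ge8$ and $T\ge4$. Rescaling preserves SGC, and the initial gap is at most $\Delta$. The bound on the derivative of order $q+1$ becomes $\mu K_p(rR)^{3-q}=\cL(s)s^{3-q}\le L_q$, so Assumption~\ref{as:smooth} holds. A point $x$ is $\ep$-stationary for the rescaled problem exactly when $x/r$ is $c_0$-stationary for $f$. Since $T\ge\Delta\mu^{1/3}(c_0/\ep)^{4/3}/(2M)$, the theorem follows.
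\end{proof}

\subsection{Proofs of Lemmas related to the lower bound}
\begin{proof}[Proof of Lemma~\ref{lm:reg}]
The values at $z$ and $0$ follow by substitution. For nonnegativity, let $t=\|x_k\|$. If $t\le2R$, use $U=t^4$, $|\tr\tilde x_k^3|\le t^3$ and $t^4/4-t^3/3+1/12\ge0$. If $t>2R$, then $\tilde x_k=0$ and $U\ge4R^2t^2$.

Expand the links. Each nonconstant term of $W$ then has the form $R^m\phi(x_{k-1}/R,x_k/R)$ with $m\le4$. Here $\phi$ is built from $\chi$, $\psi$, norms, and the trilinear forms $\tr(ABC)$ and $\langle A,uv^\top\rangle$, both of which have norm at most $1$. By the choice of $\chi$ and $\psi$, the derivatives of $\phi$ of each order $j\ge2$ are bounded independently of the dimension. Therefore
\[
|\nabla^jW(x)[u,\dots,u]|\le C_j'R^{4-j}\sum_{k=1}^T(\|u_{k-1}\|^2+\|u_k\|^2)^{j/2}\le2^{j/2}C_j'R^{4-j}\|u\|^j .
\]
Polarization completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:gap}]
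The upper bound holds because $\Pi_S$ is a projection that vanishes on $V$. Below, expectations are over active samples. On $E_0$ we have $\E I_S=(1-\beta)I$.

Write $P_0=z_0z_0^\top+P'$, where $P'$ projects on a subspace of $z_0^\perp$ of dimension at most $D-|S|$. After flipping coordinate signs we may take $\theta=(1,\dots,1)$. Then $\E P'$ commutes with permutations and vanishes on $z_0$. So it is a multiple of the identity on $z_0^\perp$. Taking traces, the multiple is at most $\beta D/(D-1)\le2\beta$.

The space $E_k=E_0^{\otimes2^k}$ is the orthogonal sum of the subspaces obtained by choosing $\R z_0$ or $z_0^\perp$ in each factor. The projection $P_k=P_0^{\otimes2^k}$ preserves each of them. Every one except $\R z_k$ has $z_0^\perp$ in some factor. On such a subspace, $P_k$ is dominated by $P'$ acting in that factor alone. Hence $\E P_k\preceq2\beta I$ on $z_k^\perp$.
\end{proof}

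\begin{proof}[Proof of Lemma~\ref{lm:error}]
Put $\gamma=\|\nabla f(x)\|$, $y=\Pi(x-z)$, $t_k=\|x_k\|$ and $\bar t_k=\min\{t_k,2R\}$.

\emph{Step 1: large blocks.} Call $k$ large if $t_k>8$. Let $u$ agree with $x$ on the large blocks and vanish elsewhere. Put $Z=\sum_{k\text{ large}}t_k^2\bar t_k^2\ge64\|u\|^2$. We differentiate $f$ in the direction $u$.

For large $k$, the term $U(x_k)/4$ contributes $\frac12R^2t_k^2\psi'(t_k^2/R^2)\ge t_k^2\bar t_k^2$. The derivative of $\tilde x_k$ has norm at most $4\bar t_k$. So the trace term contributes at least $-4\bar t_k^3\ge-t_k^2\bar t_k^2/2$. The term $-\|x_0\|^2/2$ obeys the same final bound when block $0$ is large. Link $k$ contributes only if $k-1$ or $k$ is large. With $m=\max\{\bar t_{k-1},\bar t_k\}$, its contribution is at least $-\eta(m+m^2)(4m+8m^2)\ge-24\eta m^4$. So all links together contribute at least $-48\eta Z$.

The penalty contributes $Mx_k^\top\Sigma_kx_k\ge0$ for large $k\ge1$, where $\Sigma_k$ is block $k$ of $\Sigma$. It contributes $M(1-\beta)\langle x_0-z_0,x_0\rangle\ge0$ if block $0$ is large. Hence $\gamma\|u\|\ge Z/4$, which gives
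\begin{align}\label{eq:large}
\|u\|\le\gamma/16 .
\end{align}

\emph{Step 2: distance to $z+V$.} Let $\bar x=x-y$. Then $\bar x_k=a_kz_k$, where $a_0=1$ and $a_k=\langle x_k,z_k\rangle$ for $k\ge1$. Call $k$ regular if none of $k-1,k,k+1$ is large. For any other $k$ we have $\|y_k\|\le t_k+1\le2t_{k'}$ for some large $k'$ with $|k-k'|\le1$. By~\eqref{eq:large}, the part of $y$ outside the regular blocks has norm at most $\sqrt{12}\|u\|\le\gamma$.

For regular $k$, the partial gradient $\nabla_kW$ depends on at most three blocks. These have norm at most $8$ in both $x$ and $\bar x$, so the polynomial formula~\eqref{eq:W} applies. Thus, for an absolute constant $\Lambda\ge1$,
\begin{align}\label{eq:lip}
\sum_{k\text{ regular}}\|\nabla_kW(x)-\nabla_kW(\bar x)\|^2\le\Lambda^2\|y\|^2 .
\end{align}
Direct differentiation gives $\nabla_kW(\bar x)=\phi_kz_k$ for regular $k$, where $\phi_0=-2\eta(a_1-1)$ and
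\begin{align}\label{eq:phi}
\phi_k=a_k^2(a_k-1)+\eta(a_k-a_{k-1}^2)-2\eta a_k(a_{k+1}-a_k^2),\qquad k\ge1 .
\end{align}
The last term is absent for $k=T$.

Fix $M=72\Lambda/\eta$. Let $y'$ be the regular part of $y$, and take the inner product of $\nabla f(x)$ with $y'$. The matrix $\Sigma$ is block diagonal, and $y_k\perp z_k$ for $k\ge1$. So Lemma~\ref{lm:gap} and~\eqref{eq:lip} give
\[
\tfrac M2\|y'\|\le\gamma+\Lambda\|y\|+2\eta\min\{|a_1-1|,9\}.
\]
Here we used that $|a_1|\le8$ if block $0$ is regular. Since $\|y\|\le\|y'\|+\gamma$, it follows that
\begin{align}\label{eq:y}
\|y\|\le3\gamma+\min\{|a_1-1|,9\}/M .
\end{align}

\emph{Step 3: the scalar chain.} Suppose that $\gamma\le\gamma_0:=\eta/(32\Lambda)$. By~\eqref{eq:large} no block is large, so all blocks are regular and $|a_k|\le8$. The gradient of the penalty is orthogonal to $V$. Hence~\eqref{eq:lip} and~\eqref{eq:y} give
\begin{align}\label{eq:phismall}
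\Big(\sum_{k\ge1}\phi_k^2\Big)^{1/2}\le\gamma+\Lambda\|y\|\le\eta/4 .
\end{align}
We show by induction that $|a_k-1|\le0.1$. This holds for $k=0$; assume it for $k-1$. By~\eqref{eq:phi}, $\phi_k$ is within $145\eta|a_k|$ of $a_k^2(a_k-1)-\eta a_{k-1}^2$. If $a_k>1.1$, then $\phi_k>0.1$. If $a_k<0.9$, then
\[
\phi_k\le-0.1a_k^2+145\eta|a_k|-0.81\eta\le2.5(145\eta)^2-0.81\eta<-\eta/4 .
\]
Both cases contradict~\eqref{eq:phismall}, which completes the induction.

Let $e=(a_k-1)_{k\ge0}$. Now $a_k^2\ge0.81$ and $|a_k-a_{k-1}^2|\le|e_k|+2.1|e_{k-1}|$. By~\eqref{eq:phi}, the left side of~\eqref{eq:phismall} is at least $(0.81-10\eta)\|e\|\ge\|e\|/2$. So $\|e\|\le2\gamma+2\Lambda\|y\|$, while $\|y\|\le3\gamma+\|e\|/M$ by~\eqref{eq:y}. As $M\ge4\Lambda$, both $\|e\|$ and $\|y\|$ are at most an absolute multiple of $\gamma$.

Since $\|x-z\|^2=\|y\|^2+\|e\|^2$, this proves b) for a small $c_0\le\gamma_0$. It also proves a) when $\gamma\le\gamma_0$. When $\gamma>\gamma_0$, part a) follows directly from~\eqref{eq:y}.
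\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:info}]
If $\theta'\ne\pm\theta$, then
\[
\langle z_T(\theta),z_T(\theta')\rangle=(\langle\theta,\theta'\rangle/D)^{2^T}\le(1-2/D)^D\le e^{-2}.
\]
If $\theta'=-\theta$, then $\|z_0(\theta)-z_0(\theta')\|=2$. So the points $z(\theta)$ are more than $1$ apart, and $\hat x$ is within $1/2$ of at most one of them.

Let $X$ be the number of indices that belong to none of the $n$ sets. Given the sets and the revealed signs, the remaining $X$ signs are uniform. So the success probability is at most $\E2^{-X}$. By Markov's inequality, at most $T/(2\log_2(1/\beta))$ samples are active, except with probability $1/10$. Condition on which samples are active, and suppose that this bound holds. Then each index is missed independently with probability at least $2^{-T/2}$. Since $T\ge4$,
\[
\E2^{-X}\le\frac1{10}+\big(1-2^{-T/2-1}\big)^{2^T}\le\frac1{10}+e^{-2}<\frac14 .\qedhere
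\]
\end{proof}

\end{document}
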